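\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}
\DeclareMathOperator{\rate}{rate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The causal order of nonlinear additive noise models is identifiable under dependent measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rolland et al.\ showed how to read the leaves of a non-linear additive Gaussian noise model from the distribution of exactly measured variables. We identify the leaves after the addition of an error vector of unknown law whose coordinates may depend on one another. For mechanisms of sublinear growth, the error can be any bounded, non-negative or infinitely divisible vector, any finite Gaussian mixture, or any independent sum of these. Within our error class, two graphs can produce the same observations if and only if they have the same ancestor relation. A second criterion needs no growth condition, applies to dependent errors with polynomial Fourier decay, and contains the original leaf criterion.
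\end{abstract}

\section{Introduction}

We study the recovery of a causal Directed Acyclic Graph (DAG) from observational data when none of its variables is measured exactly. The errors of different variables are often related, for instance because the readings share an instrument or a sample preparation.

For exact measurements, Rolland et al.~\cite[Lemma 1]{rolland} gave a simple solution in non-linear additive Gaussian noise models. Writing $s=\nabla\log p$ for the score, node $j$ is a leaf exactly when $\partial s_j/\partial x_j$ is constant. The parents of a leaf are the other variables on which $s_j$ depends. Removing leaves one at a time yields a topological order, which is the basis of the SCORE algorithm.

Measurement error breaks this argument. If $Y=X+E$ with $E\sim\mathcal N(0,\tau^2I)$, the score of $Y$ at a leaf $j$ with mechanism $f_j$ and noise variance $\sigma_j^2$ satisfies
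\[
\frac{\partial s_j}{\partial y_j}(y)=-\frac{1}{\sigma_j^2+\tau^2}+\frac{\mathrm{Var}[f_j(\pa_j(X))\mid Y=y]}{(\sigma_j^2+\tau^2)^2},
\]
which need not be constant. Identifiability results for unknown errors typically rely on independence between error coordinates, or between blocks of them~\cite{zhang,dai,schennach,gassiat}. The dependence in the data can then be attributed to the signal. Without this assumption, even the list of all moments of $Y$ says nothing about the graph (Section~\ref{sec:counter}).

We therefore look at high frequencies. The Gaussian noise of node $j$ makes the characteristic function decay along the $j$-th axis. If $j$ is a leaf, this decay persists in nearby directions. If $j$ has a child, part of it is lost abruptly on leaving the axis. A large class of errors, dependent or not, can neither create nor hide this loss.

Our contributions are the following.
\begin{itemize}
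\item We characterize the leaves from the law of $Y$, for sublinear mechanisms and unknown, mutually dependent errors (Theorem~\ref{thm:leaf}). The errors may be arbitrarily large, may have no moments, and may contain a Gaussian part of unknown covariance.
\item We show that the ancestor relation is exactly the part of the graph that is identifiable in this class (Theorem~\ref{thm:equiv}), and give conditions under which all edges are identified (Corollary~\ref{cor:edges}).
\item We remove the growth condition for errors with polynomial Fourier decay (Theorem~\ref{thm:growth}). The case $E=0$ gives back the leaf criterion of~\cite{rolland}.
\end{itemize}
All results concern the population distribution. We do not claim finite-sample guarantees.

\section{Preliminaries}

\subsection{Non-linear additive Gaussian noise models with measurement error}

Let $X\in\R^d$ follow the equations
\begin{equation}\label{eq:model}
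X_j=f_j(\pa_j(X))+\epsilon_j,\qquad j=1,\dots,d,
\end{equation}
on a DAG, with independent $\epsilon_j\sim\mathcal N(0,\sigma_j^2)$ and $\sigma_j>0$. Each mechanism $f_j$ is continuously differentiable. As in~\cite{rolland}, it is non-affine in each of its arguments for some value of the others. Roots have constant mechanisms. We also regard $f_j$ as a function on $\R^d$, so that $\nabla f_j\in\R^d$. The density of $X$ is positive, bounded and $C^1$. We observe only
\begin{equation}\label{eq:obs}
Y=X+E,\qquad E\text{ independent of }X.
\end{equation}

The model is \emph{sublinear} if $f_j(x)=o(|x|)$ as $|x|\to\infty$ for all $j$. This covers bounded mechanisms and, almost surely, the stationary Gaussian process mechanisms in the experiments of~\cite{rolland}. Ancestors and descendants are always proper. A set $A$ is \emph{ancestral} if it contains the parents of its elements. In that case $X_A$ follows~\eqref{eq:model} on the induced subgraph.

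\subsection{Gaussian decay of characteristic functions}

For a random vector $Z$ with characteristic function $\varphi_Z$, put
\[
\ell_Z^r(\xi)=-2r^{-2}\log|\varphi_Z(r\xi)|\in[0,\infty].
\]
We say that $Z$ has \emph{profile} $\ell$ if $\ell_Z^r\to\ell$ in Lebesgue measure on bounded sets as $r\to\infty$. For example, $\mathcal N(0,\Sigma)$ has profile $\xi^T\Sigma\xi$. Profiles add under independent sums.

Some assumption on $E$ is unavoidable: if $E$ itself follows~\eqref{eq:model}, then $X$ and $E$ can be exchanged. Ours is that the marginals of $E$ have compatible profiles. We view $\R^A$ as a coordinate subspace of $\R^d$.

\begin{definition}
The error $E$ is \emph{regular} if there is a locally H\"older continuous $\ell:\R^d\to[0,\infty)$ such that $E_A$ has profile $\ell|_{\R^A}$ for every non-empty set $A$ of nodes.
\end{definition}

The function $\ell$ is not assumed known. We use the following classical facts~\cite{ransford,lelong,boas}. We abbreviate plurisubharmonic to psh and allow the constant $-\infty$.
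\begin{itemize}
\item \emph{Liouville.} A subharmonic function on $\C$ that is bounded above is constant.
\item \emph{Phragm\'en--Lindel\"of.} A subharmonic function with non-positive boundary values is non-positive on a strip or half-strip if it is bounded above. The same holds on a sector of opening less than $\pi/2$ if the function is at most $C(1+|z|^2)$.
\item \emph{Upper limits.} If psh functions $v_r$, $r\geq1$, are locally uniformly bounded above, then $\theta\mapsto\limsup_{r\to\infty,\,\theta'\to\theta}v_r(\theta')$ is psh, and in particular upper semicontinuous.
\item \emph{Hadamard.} The ratio of two non-zero entire functions on $\C$ of order at most $\rho$, with the same zeros and multiplicities, is $e^P$ for a polynomial $P$ of degree at most $\rho$.
\end{itemize}
The letters $c,C$ denote positive constants that may change between occurrences. The first lemma connects bounds in measure on $i\R^m$ with bounds on $\C^m$.

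\begin{lemma}\label{lem:measure}
\begin{enumerate}[(i)]
\item Let $a,M\geq0$, $y_0\in\R^m$ and $0<\kappa<1$. Let $w_r$ be psh on $\C^m$ and at most $M$ on the closed polydisc of radius $\delta$ about $iy_0$. Suppose that the measure of $\{y\in y_0+[-\delta,\delta]^m:w_r(iy)>a\}$ tends to $0$. Then, uniformly on the polydisc of radius $\kappa\delta/2$ about $iy_0$,
\[
w_r\leq a+2m3^m\kappa M+o(1).
\]
\item If $g\not\equiv0$ is entire on $\C^m$ and $\log|g(\theta)|\leq o(|\theta|^2)$, then $r^{-2}\log|g(ir\xi)|\to0$ in measure on bounded subsets of $\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The segment $[-i,i]$ cuts the unit disc into two half-discs. Let $\omega$ be their harmonic measure, averaged over a uniform starting point on the circle $|z|=\kappa$. On the segment, $\omega$ is equivalent to length. It gives the unit circle mass at most $\frac4\pi\arctan\kappa\leq2\kappa$. Applying subharmonicity in one variable at a time, every psh $u$ satisfies
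\begin{equation}\label{eq:sweep}
\text{mean of $u$ on }\{|z_1|=\dots=|z_m|=\kappa\}\ \leq\ \int u\,d\omega^{\otimes m}.
\end{equation}

(i) Translate and rescale so that $y_0=0$ and $\delta=1$. Take $u=(w_r-a)^+$. The Poisson kernel of the disc of radius $\kappa$ is at most $3$ at points $|z|\leq\kappa/2$. On the small polydisc, $u$ is therefore at most $3^m$ times the left side of~\eqref{eq:sweep}. On the right side, $[-i,i]^m$ contributes $o(1)$ by absolute continuity, and its complement contributes at most $2m\kappa M$.

(ii) Take $u(\theta)=r^{-2}\log|g(r\theta)|$. Torus means of $\log|g|$ are finite and non-decreasing in the radius, so the left side of~\eqref{eq:sweep} is at least $-o(1)$. As $u\leq o(1)$ on the unit polydisc, $u\to0$ in $L^1(\omega^{\otimes m})$. This gives convergence in measure on $[-1,1]^m$, and rescaling $r$ gives it on every cube.
\end{proof}

\begin{proposition}\label{prop:examples}
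The following errors, and finite independent sums of them, are regular:
\begin{enumerate}[(a)]
\item infinitely divisible vectors, including multivariate Gaussian, Laplace, Student, stable and compound Poisson vectors;
\item vectors with $\E e^{c|E|^2}<\infty$ for all $c$, including all bounded vectors;
\item vectors with non-negative coordinates;
\item finite Gaussian mixtures with arbitrary means and covariances;
\item vectors $bZ$, where $b\in\R^d$ and the scalar $Z$ has profile $\lambda s^2$ for some $\lambda\geq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By the L\'evy--Khintchine formula, $\ell_E^r(\xi)=\xi^T\Sigma\xi+2r^{-2}\int(1-\cos(r\xi\cdot x))\,\nu(dx)$. The last term tends to $0$ at every $\xi$ by dominated convergence.

(b) Lemma~\ref{lem:measure}(ii) applies to $g(\theta)=\E e^{\theta\cdot E_A}$, so $\ell=0$.

(c) The same $g$ is holomorphic on the product of left half-planes, continuous up to the boundary, and bounded by $1$. The Poisson inequality at $(-r,\dots,-r)$ gives
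\[
\int\ell^r_{E_A}(\xi)\prod_{k\in A}\frac{d\xi_k}{\pi(1+\xi_k^2)}\leq-2r^{-2}\log\E e^{-r\sum_{k\in A}E_k}=O(1/r),
\]
so $\ell=0$.

(d) Grouping the components by their covariance on $A$ gives $\varphi_{E_A}=\sum_he^{-Q_h/2}T_h$, with distinct quadratic forms $Q_h$ and non-zero trigonometric sums $T_h$. The forms tie only on a null set, and Lemma~\ref{lem:measure}(ii) applies to each $T_h$. Hence $\ell(\xi)$ is the minimum of $\xi^T\Sigma\xi$ over the component covariances $\Sigma$. This function is locally Lipschitz.

(e) Here $\ell^r_{E_A}(\xi)=\ell_Z^r(b_A\cdot\xi)$, so $\ell(\xi)=\lambda(b\cdot\xi)^2$.

Sums are regular because profiles add.
\end{proof}

Cases (b) and (c) put no restriction at all on the dependence between coordinates.

\section{Causal discovery via Fourier decay}

We first identify the leaves of sublinear models. We then determine how much of the graph is identifiable, and finally treat mechanisms of arbitrary growth.

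\subsection{Deduce the causal order from the observed distribution}

If $j$ is a leaf, then $\epsilon_j$ enters no other variable, so that
\begin{equation}\label{eq:leafdecay}
|\varphi_X(\xi)|\leq e^{-\sigma_j^2\xi_j^2/2}\qquad\text{for all }\xi\in\R^d.
\end{equation}
On the $j$-th axis this bound holds for every node. This suggests comparing the decay on the axis with the decay near it. For a cube $U$, let
\[
\rate(Z,U)=\sup\bigl\{a:\ \mathrm{Leb}\{\xi\in U:\ell_Z^r(\xi)<a\}\to0\text{ as }r\to\infty\bigr\}.
\]
With $e_j$ the $j$-th basis vector and $0<\delta<1$, define
\begin{equation}\label{eq:V}
\boxed{V_j(\delta)=\rate\bigl(Y_j,[1-\delta,1+\delta]\bigr)-\rate\bigl(Y,\,e_j+[-\delta,\delta]^d\bigr).}
\end{equation}
This quantity depends only on the law of $Y$. Call $j$ \emph{undominated} if $e_j$ is a limit of real multiples of gradients $\nabla f_k(w)$.

\begin{theorem}\label{thm:leaf}
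Let $X$ follow a sublinear model~\eqref{eq:model}, and let $Y$ be given by~\eqref{eq:obs} with a regular error. For every node $j$:
\begin{enumerate}[(i)]
\item $j$ is a leaf $\Leftrightarrow$ there is $\beta>0$ such that $V_j(\delta)\leq\delta^\beta$ for all sufficiently small $\delta$.
\item If $j$ is undominated, then $V_j(\delta)\to\sigma_j^2$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

The proof works with the Laplace transform of $X$, stripped of its Gaussian part. Put
\[
q(\theta)=\tfrac12\sum_k\sigma_k^2\theta_k^2,\qquad H(\theta)=e^{-q(\theta)}\,\E e^{\theta\cdot X},\qquad\theta\in\C^d.
\]
Induction along a topological order gives $X=\epsilon+F(\epsilon)$, where $|F(u)|\leq\eta|u|+C_\eta$ for every $\eta>0$. Thus $H$ is entire. For real $x$, shifting the Gaussian gives $H(x)=\E\exp(x\cdot F(\epsilon+Dx))$ with $D=\mathrm{diag}(\sigma_k^2)$. We bound this above using $\E e^{\lambda|\epsilon|}\leq Ce^{C\lambda^2}$, and below using Jensen's inequality. Since $\eta$ is arbitrary, we obtain the first of the estimates
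\begin{equation}\label{eq:H}
\log H(x)=o(|x|^2),\qquad|H(x+iy)|\leq H(x)e^{q(y)}\qquad(x,y\in\R^d).
\end{equation}
The second restates $|\E e^{(x+iy)\cdot X}|\leq\E e^{x\cdot X}$. Now define
\[
v_r(\theta)=r^{-2}\log|H(r\theta)|,\qquad v(\theta)=\limsup_{r\to\infty,\ \theta'\to\theta}v_r(\theta').
\]
The function $v$ is the regularized indicator of $H$~\cite{lelong}. It is psh, and
\begin{equation}\label{eq:v}
v(\lambda\theta)=\lambda^2v(\theta)\ \ (\lambda>0),\qquad v(\bar\theta)=v(\theta),\qquad v(x+iy)\leq q(y).
\end{equation}
The mechanisms force equality in the last bound.

\begin{lemma}\label{lem:gradient}
If $g=\nabla f_k(w)$ for some node $k$ and point $w$, then $v(ig)=q(g)$.
\end{lemma}

\begin{proof}
Since $H(0)=1$, we have $v(0)=0$, so we may assume that $k$ is not a root. Let $A$ consist of $k$ and its $m$ ancestors, with $k$ listed last. Let $W=X_{A\setminus\{k\}}$ have density $p_W$, and regard $g$ and $w$ as elements of $\R^m$. Let $H_A$ be the restriction of $H$ to $\C^A$ and $v_A$ its regularized indicator. Then $v_A\leq v$ on $\C^A$.

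The vector $Z=(W,f_k(W))$ has Laplace transform $H_Ae^{q^\circ}$, where $q^\circ$ is $q$ restricted to $\C^A$ with its $k$-th term deleted. The argument for~\eqref{eq:H} therefore gives $v_A(x+iy)\leq q^\circ(y)$. This bound does not involve the $k$-th coordinate. By Liouville's theorem, neither does $v_A$. It thus suffices to show that $v_A(ig,-i)\geq q(g)$.

Suppose not. As $\varphi_Z(y)=H_A(iy)e^{-q^\circ(y)}$, we then have $|\varphi_Z(ry)|\leq e^{-cr^2}$ for all large $r$ and all $y$ in a neighbourhood of $(g,-1)$. Take a smooth $\chi$ on $\R^m$ with $\chi(0)=1$ and sufficiently small support, and set $a(u)=\int e^{it\cdot u}\chi(t)\,dt$. Consider
\[
I_r=r^m\,\E\Bigl[a\bigl(r(W-w)\bigr)\,e^{ir\left(g\cdot(W-w)-f_k(W)+f_k(w)\right)}\Bigr].
\]
On the one hand, $|I_r|\leq r^m\int|\chi(t)|\,|\varphi_Z(r(g+t),-r)|\,dt\to0$. On the other hand, $a$ is integrable and $p_W$ is bounded, so dominated convergence gives
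\[
I_r=\int a(u)\,e^{i\left(g\cdot u-r(f_k(w+u/r)-f_k(w))\right)}p_W(w+u/r)\,du\longrightarrow(2\pi)^mp_W(w)>0.
\]
This is a contradiction.
\end{proof}

The gradients in Lemma~\ref{lem:gradient} may all be far from the $j$-th axis, whereas $V_j$ only sees a narrow cone around that axis. The next lemma bridges this gap: a H\"older bound at the axis makes $v$ independent of the $j$-th coordinate.

\begin{lemma}\label{lem:rigid}
Let $v(z,t)$ be psh on $\C\times\C^m$ and positively homogeneous of degree $2$. Suppose that $v(\theta)\leq C|\mathrm{Im}\,\theta|^2$ everywhere and that, for some $\beta>0$,
\[
v(\pm i,t)\leq C|t|^\beta\qquad\text{for all }t\in\C^m\text{ with }|t|\leq1.
\]
Then $v(z,t)=v(0,t)$ for all $z\in\C$ and $t\neq0$.
\end{lemma}

\begin{proof}
We may assume $\beta\leq1$ and, after dividing $v$ by a constant, that the hypotheses hold with $C=1/2$. We prove bounds of the form
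\begin{equation}\label{eq:boot}
v(z,t)\leq C_\nu|t|^\nu|z|^{2-\nu}\qquad\text{for }0<|t|\leq|z|,
\end{equation}
with increasing exponents $\nu$.

\emph{Step 1: \eqref{eq:boot} holds for $\nu=\beta/2$.} Fix $0<|t|\leq1$, put $\eta=|t|^\beta$, and write $z=a+is$. Then
\[
v(a+is,t)\leq s^2+\eta,\qquad v(is,t)\leq\eta(1+s^2).
\]
The first bound is immediate. The second follows from the first hypothesis if $|s|\leq|t|$, and from the second hypothesis and homogeneity otherwise.

The sector $\{a\geq0,\ s\geq\sqrt\eta\,a\}$ has opening less than $\pi/2$. On both of its sides, the harmonic function $\eta(1+s^2-a^2)+2\sqrt\eta\,as$ dominates $v(\cdot,t)$. By Phragm\'en--Lindel\"of, it dominates inside the sector too. In the rest of the first quadrant, $v(z,t)\leq\eta(1+a^2)$. The other quadrants are treated in the same way. Hence $v(z,t)\leq3\sqrt\eta$ for $|z|=1$, and homogeneity gives~\eqref{eq:boot}.

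\emph{Step 2: if \eqref{eq:boot} holds for $\nu<2$, it holds for every $\nu'\leq2$ with $\nu<\nu'<3\nu/2$.} Fix a sign and a unit vector $t_0\in\C^m$. Consider the curve
\[
(z,t)=\bigl(\pm e^{\nu\zeta},\ e^{-(2-\nu)\zeta}t_0\bigr),\qquad\mathrm{Re}\,\zeta\geq0,\quad0\leq\mathrm{Im}\,\zeta\leq\pi/\nu.
\]
Along it, $|t|^\nu|z|^{2-\nu}=1$ and $|t|/|z|=e^{-2\,\mathrm{Re}\,\zeta}$. The subharmonic function $u(\zeta)=v(z,t)$ is thus at most $C_\nu$ on the half-strip. On the two horizontal sides $z$ is real, so $u\leq|t|^2=e^{-2(2-\nu)\mathrm{Re}\,\zeta}$.

Put $b=2(\nu'-\nu)$. Then $b<\nu$ and $b\leq2(2-\nu)$. Consequently, the harmonic function
\[
Ke^{-b\,\mathrm{Re}\,\zeta}\cos\Bigl(b\Bigl(\mathrm{Im}\,\zeta-\frac\pi{2\nu}\Bigr)\Bigr)
\]
is positive, and dominates $u$ on the whole boundary for a large $K$ independent of $t_0$. Phragm\'en--Lindel\"of gives
\[
v(z,t)\leq Ke^{-b\,\mathrm{Re}\,\zeta}=K|t|^{\nu'}|z|^{2-\nu'}
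\]
along the curve. Every $(z,t)$ with $0<|t|\leq|z|$ is a positive multiple of a point on such a curve, which proves the step.

Finitely many applications of Step 2 reach $\nu=2$. For $t\neq0$, the function $v(\cdot,t)$ is then bounded above on $\C$, and hence constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaf}]
Let $\alpha\in(0,1]$ be a H\"older exponent of $\ell$ near $e_j$, and put $\lambda=\sigma_j^2+\ell(e_j)$. Throughout, $\delta$ is small.

Since $\epsilon_j$ is independent of the parents of $j$, we have $H(ze_j)=\E e^{zf_j(X)}$. Hence $|H(ze_j)|\leq H((\mathrm{Re}\,z)e_j)\leq e^{o(|z|^2)}$. By Lemma~\ref{lem:measure}(ii), $Y_j$ has profile $\sigma_j^2s^2+\ell(se_j)$. The first rate in~\eqref{eq:V} is the minimum of this profile on $[1-\delta,1+\delta]$, so
\begin{equation}\label{eq:axis}
\rate\bigl(Y_j,[1-\delta,1+\delta]\bigr)=\lambda+O(\delta^\alpha).
\end{equation}
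If $j$ is a leaf, then~\eqref{eq:leafdecay} shows that the second rate is at least $\lambda-O(\delta^\alpha)$. This proves ``$\Rightarrow$'' in (i), with $\beta=\alpha/2$.

For an arbitrary node $j$, we use the identity
\[
\ell_Y^r(\xi)=\ell_E^r(\xi)+2q(\xi)-2v_r(i\xi).
\]
Outside a subset of $e_j+[-\delta,\delta]^d$ whose measure tends to $0$, regularity gives $\ell_E^r+2q\leq\lambda+C\delta^\alpha$. Outside another such subset, \eqref{eq:V} and~\eqref{eq:axis} give $\ell_Y^r\geq\lambda-V_j(\delta)^+-C\delta^\alpha$. Outside both, therefore, $v_r(i\xi)\leq\frac12V_j(\delta)^++C\delta^\alpha$. By~\eqref{eq:H}, the functions $v_r$, $r\geq1$, have a common upper bound on the unit polydisc about $ie_j$. Lemma~\ref{lem:measure}(i) with $\kappa=\delta$ now yields
\begin{equation}\label{eq:near}
v\leq\tfrac12V_j(\delta)^++C\delta^\alpha\quad\text{on the open polydisc of radius $\delta^2/2$ about }ie_j,
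\end{equation}
with $C$ independent of $\delta$.

Suppose that $V_j(\delta)\leq\delta^\beta$ for all small $\delta$. Write $\theta=(z,t)$, where $z=\theta_j$. By~\eqref{eq:near} and~\eqref{eq:v},
\[
v(\pm i,t)\leq C|t|^{\min(\alpha,\beta)/2}\qquad\text{for }|t|\leq1.
\]
If $j$ had a child $k$, some gradient $g=\nabla f_k(w)$ would have $g_j\neq0$. If $g=g_je_j$, the last bound at $t=0$ gives $v(ig)\leq0<q(g)$. Otherwise, Lemma~\ref{lem:rigid} gives
\[
v(ig)=v\bigl(i(g-g_je_j)\bigr)\leq q(g)-\tfrac12\sigma_j^2g_j^2<q(g).
\]
Both cases contradict Lemma~\ref{lem:gradient}. This completes (i).

For (ii), Lemma~\ref{lem:gradient} and~\eqref{eq:v} give $v(iy)=q(y)$ at all real multiples $y$ of gradients. By upper semicontinuity, $v(ie_j)\geq\sigma_j^2/2$. Thus~\eqref{eq:near} gives $\liminf_{\delta\to0}V_j(\delta)\geq\sigma_j^2$. Conversely, $\ell_Y^r\geq\ell_E^r$ and~\eqref{eq:axis} give $V_j(\delta)\leq\sigma_j^2+O(\delta^\alpha)$.
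\end{proof}

\textbf{Discussion:} Deleting a leaf leaves a sublinear model observed with a regular error. Theorem~\ref{thm:leaf}(i) can therefore replace the leaf test in the recursion of~\cite{rolland}, as in Algorithm~\ref{alg}. The possible outputs are exactly the topological orders of the graph.

Part (ii) gives a gap that depends neither on the size of the errors nor on the strength of the edges. It applies whenever $j$ enters some child additively, as in causal additive models~\cite{cam}. Indeed, let $f_k=h_0(x_j)+h_1(u)$, where $u$ collects the other parents. For every $\eta>0$, the function $h_1(u)+\eta\sqrt{1+|u|^2}$ attains its minimum, and $|\nabla h_1|\leq\eta$ there. Part (ii) also applies if the mechanism of a child $k$ has a strict local extremum as a function of its parents. For small $\eta$, the function $f_k-\eta x_j$ then has a local extremum, at which $\nabla f_k=\eta e_j$.

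\begin{algorithm}
\caption{Causal order search under measurement error (population version)}\label{alg}
\begin{algorithmic}
\STATE Input: the law of $Y$. Set $A=\{1,\dots,d\}$ and let $\pi$ be the empty list.
\WHILE{$A\neq\emptyset$}
\STATE Form the functions $V_j$, $j\in A$, from the law of $Y_A$.
\STATE Choose any $j\in A$ satisfying the criterion of Theorem~\ref{thm:leaf}(i).
\STATE Put $j$ at the front of $\pi$ and delete it from $A$.
\ENDWHILE
\STATE Return $\pi$.
\end{algorithmic}
\end{algorithm}

\subsection{Identifiability of the edges}

Call two DAGs on the same nodes \emph{confusable} if they carry sublinear models $X$ and $X'$ such that $X+E$ and $X'+E'$ have the same law, for some regular errors $E$ and $E'$ as in~\eqref{eq:obs}.

\begin{theorem}\label{thm:equiv}
Two DAGs are confusable if and only if they have the same ancestor relation.
\end{theorem}

\begin{proof}
By Algorithm~\ref{alg}, confusable DAGs have the same topological orders. One node is an ancestor of another exactly when it precedes it in all of these orders. This proves necessity.

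For sufficiency, we construct models whose marginal profiles depend only on the ancestor relation. We then add a vector that makes these profiles compatible. For a non-empty set $A$, let $B\subset A$ consist of the nodes of $A$ with a descendant in $A$.

\emph{Step 1: every DAG carries a bounded model in which each $X_A$ has profile $|\xi_{A\setminus B}|^2$.} Let $\gamma$ be the standard normal density. Let $b\geq0$ be a non-zero smooth function, compactly supported to the right of all zeros of $\gamma',\dots,\gamma^{(d)}$. Take $\sigma_k=1$ and
\[
f_k(x)=\sum_{m\in\pa_k}a_{mk}\,b(x_m).
\]
Fix $A$. For $S\subset B$, generate $X^S$ from the same noise after deleting the edges that leave $S$. Let $Z^S$ be $X_A^S$ with $\epsilon_l$ subtracted from each coordinate $l\in A\setminus B$. In $X^S$, the noise of a node in $S\cup(A\setminus B)$ enters no other coordinate of $A$. Hence
\begin{equation}\label{eq:ZS}
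\varphi_{X_A}(\xi)=e^{-|\xi_{A\setminus B}|^2/2}\varphi_{Z^\emptyset}(\xi),\qquad|\varphi_{Z^S}(\xi)|\leq e^{-|\xi_S|^2/2}.
\end{equation}

The signed measure $\sum_{S\subset B}(-1)^{|S|}\,\mathrm{law}(Z^S)$ has compact support. Indeed, the coordinates in $A\setminus B$ are bounded. For $m\in B\setminus S$, we have $X_m^S=X_m^{S\cup\{m\}}$, and the two vectors coincide whenever this value lies outside the support of $b$. The terms therefore cancel in pairs on $\{x_m\notin\mathrm{supp}\,b\}$.

Let $T=\sum_S(-1)^{|S|}\varphi_{Z^S}$ be the Fourier transform of this measure. If $T\not\equiv0$, Lemma~\ref{lem:measure}(ii) gives $r^{-2}\log|T(r\xi)|\to0$ in measure. By~\eqref{eq:ZS}, the terms with $S\neq\emptyset$ have Gaussian decay off the coordinate hyperplanes. Thus $Z^\emptyset$ has profile $0$, and $X_A$ has the required profile.

It remains to choose $a$ with $T\not\equiv0$. For each $\xi$, the value $T(\xi)$ is analytic in $a$, since $X$ has density $\prod_k\gamma(x_k-f_k(x))$ and $b$ is bounded. Let $P$ be the set of all nodes with a descendant in $A$. For each $m\in P$, select one edge from $m$ into $A\cup P$. Differentiate once in each selected coefficient, at $a=0$. The terms of $T$ with $S\neq\emptyset$ vanish. The density of $X$ becomes
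\[
\prod_k(-1)^{n_k}\gamma^{(n_k)}(x_k)\prod_{m\in P}b(x_m),
\]
where $n_k$ counts the selected edges into $k$. Integrating out $k\in P\setminus A$ gives the factor $\pm\int\gamma^{(n_k)}b\neq0$. Integrating out $k\notin A\cup P$ gives $1$. The resulting function of $x_A$ is non-zero, so this derivative of $T(\xi)$ is non-zero for some $\xi$. Hence, for almost every $a$, all coefficients are non-zero and $T\not\equiv0$ for every $A$.

\emph{Step 2: there is a vector $R$, depending only on the ancestor relation, such that each $R_A$ has profile $|\xi_B|^2$.} Fix $j$ and draw an integer $n\geq0$ with probability $2^{-n-1}$. Given $n$, let $R^j$ have independent coordinates. Coordinate $j$ has density proportional to $\gamma(x)(1+\cos nx)$, the descendants of $j$ are $\mathcal N(0,n)$, and the other coordinates are zero. Write $s=\xi_j$, and let $t$ collect the coordinates of $\xi$ at the descendants of $j$. Then
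\[
\varphi_{R^j}(s,t)=\sum_{n\geq0}2^{-n-1}\,\frac{e^{-s^2/2}+\frac12e^{-(s-n)^2/2}+\frac12e^{-(s+n)^2/2}}{1+e^{-n^2/2}}\,e^{-n|t|^2/2}.
\]
All terms are positive, so $\varphi_{R^j}(0,t)\geq1/2$ and $\varphi_{R^j}(s,0)\geq c2^{-|s|}$. Thus $R_A^j$ has profile $0$ if $j\notin B$. For fixed non-zero $s,t$ and large $r$, splitting the sum at $n=\sqrt r$ gives
\[
\tfrac12e^{-r^2s^2/2}\leq\varphi_{R^j}(rs,rt)\leq2e^{-(r|s|-\sqrt r)^2/2}+e^{-r^{5/2}|t|^2/2}.
\]
Thus $R_A^j$ has profile $\xi_j^2$ if $j\in B$. Let $R$ be the independent sum of the $R^j$.

\emph{Step 3.} Given two DAGs with the same ancestor relation, take $X$ and $X'$ from Step 1 and $R$ from Step 2, all independent. The errors $E=X'+R$ and $E'=X+R$ are regular with $\ell(\xi)=|\xi|^2$, and $X+E=X'+E'$.
\end{proof}

So the parent criterion of~\cite{rolland} has no counterpart for all regular errors. Parents can be recovered in a subclass that includes Gaussian errors with any unknown covariance.

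\begin{corollary}\label{cor:edges}
Consider sublinear models in which every non-leaf is undominated, observed with infinitely divisible errors having all exponential moments. Within this class, the law of $Y$ determines the DAG, and determines the mechanisms up to a translation of $X$.
\end{corollary}

\begin{proof}
Take two representations of the same law, and mark the second with primes. The Laplace transforms of the errors are exponentials of entire functions~\cite[Theorem 25.17]{sato}. Hence $H=H'e^P$ with $P$ entire and $P(0)=0$. By~\eqref{eq:H}, both $H$ and $H'$ have order at most $2$. Hadamard's theorem on each complex line through $0$ shows that $P$ is a polynomial of degree at most $2$. By~\eqref{eq:H} again, $P(\theta)=\mu\cdot\theta$ for a real vector $\mu$.

By Theorem~\ref{thm:leaf}, the two models share their leaves, their topological orders and the noise variances of their non-leaves. The function $H$ does not depend on the noise variances of the leaves, so we may set these to $1$ in both models. Then $X$ and $X'+\mu$ have the same law. Regressing each variable on its predecessors in a common order gives $f_k(x+\mu)=f_k'(x)+\mu_k$ for all $x$. The mechanisms therefore have the same arguments.
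\end{proof}

\subsection{Extension to mechanisms of arbitrary growth}

Sublinearity cannot be dropped when Gaussian errors are allowed (Section~\ref{sec:counter}). It can be dropped for less smooth errors. Suppose that for each non-empty $A$ there are $\beta\in(0,1]$ and $M\geq0$ with
\begin{equation}\label{eq:poly}
\int_{\R^A}|\varphi_{E_A}(\xi)|^{-\beta}(1+|\xi|)^{-M}\,d\xi<\infty.
\end{equation}
This holds whenever $|\varphi_E|$ is bounded below by an inverse polynomial. Examples are multivariate Laplace errors, compound Poisson errors, and any error vector that equals $0$ with probability greater than $1/2$.

\begin{theorem}\label{thm:growth}
Let $X$ follow~\eqref{eq:model}, with no growth condition, and let $E$ in~\eqref{eq:obs} satisfy~\eqref{eq:poly}. The following are equivalent:
\begin{enumerate}[(a)]
\item $j$ is a leaf;
\item $Y$ has the law of $Y^\circ+Ne_j$, where $N$ is a non-degenerate scalar Gaussian independent of $Y^\circ$;
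\item for some $c>0$, $|\varphi_Y(\xi)|\leq e^{-c\xi_j^2}$ for all $\xi$.
\end{enumerate}
In particular, the ancestor relation is identifiable in this class.
\end{theorem}

\begin{proof}
Taking $N=\epsilon_j$ shows (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume (c), and suppose that $j$ has a child. Let $k$ be its first child in a topological order. Restrict the model to $k$ and its ancestors. Then (c) still holds, and $k$ is the only child of $j$. Write the density of $X$ as $p(x,u)$, where $x$ is the $j$-th coordinate, and let $\xi=(s,t)$ be the dual variables. We first show that $p(\cdot,u)$ extends to an entire function of order at most $3$, for each fixed $u$.

Since $|\varphi_X|\leq|\varphi_X|^\beta=|\varphi_Y|^\beta|\varphi_E|^{-\beta}$ almost everywhere, the function $|\varphi_X(\xi)|e^{\beta cs^2}(1+|\xi|)^{-M}$ is integrable. Take a smooth compactly supported $\chi$ with $\chi(0)=1$. For $n\geq1$, let $p_n(x)$ be the inverse Fourier transform of $\chi(2^{-n}t)\varphi_X(s,t)$, evaluated at $(x,u)$. Then $p_n$ is entire, and
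\[
|p_n(x+iy)|\leq C2^{Mn}e^{Cy^2}.
\]
For real $x$, the value $p_n(x)$ is the convolution of $p(x,\cdot)$ with a Schwartz kernel of integral $1$ and width $2^{-n}$, evaluated at $u$. Since $p$ is bounded and $C^1$,
\[
|p_n(x)|\leq C\quad(x\in\R),\qquad|p_n(x)-p(x,u)|\leq C_L2^{-n}\quad(|x|\leq L).
\]

For $z=x+iy$, let $\omega_L(z)$ be the harmonic measure of $[-L,L]$ in the half-plane containing $z$. Consider the subharmonic functions $\log|p_n|$ and $\log|p_{n+1}-p_n|+n\omega_L\log2$ on the strips $0<\pm y<\sqrt n$. Both are bounded above. Their boundary values are at most $C_L$ on the real line and at most $C_L+Cn$ on the other side. Phragm\'en--Lindel\"of gives, for $|y|\leq\sqrt n$,
\begin{align}
\log|p_n(z)|&\leq C+C\sqrt n\,|y|,\label{eq:pn}\\
\log|p_{n+1}(z)-p_n(z)|&\leq C_L+C\sqrt n\,|y|-n\,\omega_L(z)\log2.\label{eq:diff}
\end{align}
On any compact set, $\omega_L\geq1/2$ for large $L$. By~\eqref{eq:diff}, $p_n$ therefore converges locally uniformly to an entire extension of $p(\cdot,u)$.

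To bound its growth, take $L=1$ and use $\omega_1(z)\geq\frac2\pi|y|(1+|z|)^{-2}$. Let $n_0=\lceil K(1+|z|)^4\rceil$, with $K$ a large constant. For $n\geq n_0$, the right side of~\eqref{eq:diff} is at most $C-cn|y|(1+|z|)^{-2}$. Summing these differences and applying~\eqref{eq:pn} to $p_{n_0}$ gives
\[
|p(z,u)|\leq e^{C(1+|z|)^3}\bigl(1+|y|^{-1}\bigr).
\]
The function $\log(1+|y|^{-1})$ is locally integrable. The sub-mean inequality for $\log|p(\cdot,u)|$ on unit discs thus shows that the order is at most $3$.

Now fix all coordinates except $x$ and $x_k$, and write $f(x)$ for the mechanism of $k$. For a constant $\mu$,
\begin{equation}\label{eq:slice}
p(x,u)=C\exp\Bigl(-\frac{(x-\mu)^2}{2\sigma_j^2}-\frac{(x_k-f(x))^2}{2\sigma_k^2}\Bigr).
\end{equation}
Divide this expression at $x_k=h\sigma_k^2$ by its value at $x_k=0$. For every real $h$, this shows that $e^{hf}$ extends to a ratio $G_h$ of entire functions of finite order. The identity $G_h'/G_h=hG_1'/G_1$ holds on $\R$, and hence on $\C$. Residues of logarithmic derivatives are integers. Taking $h$ irrational, we see that $G_1$ has neither zeros nor poles. By Hadamard's theorem, $f$ is a polynomial. If its degree were at least $2$, then~\eqref{eq:slice} would have order at least $4$. So $f_k$ is affine in $x_j$ for all values of its other arguments, a contradiction.

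The last assertion follows by removing leaves, since~\eqref{eq:poly} passes to marginals.
\end{proof}

Theorem~\ref{thm:growth} contains Lemma 1(i) of~\cite{rolland}. If $E=0$ and $\partial s_j/\partial x_j$ is constant, then $X_j$ is conditionally Gaussian with a fixed variance given the other variables. So (b) holds and $j$ is a leaf. The converse is immediate from the density.

\section{Counterexamples}\label{sec:counter}

The following examples show what happens when the hypotheses of Theorem~\ref{thm:leaf} are relaxed.

\paragraph{Linear growth} The condition $o(|x|)$ cannot be replaced by $O(|x|)$. Let $\Phi$ rotate $u\in\R^2$ by the angle $\psi(|u|^2)$, where $\psi\not\equiv0$ is smooth and compactly supported in $(0,\infty)$. Such maps preserve $\mathcal N(0,I_2)$ and are familiar from non-linear ICA~\cite{hyvarinen}. Each coordinate of $\Phi(u)-u$ is compactly supported and not identically zero. Each coordinate of $\Phi$ is therefore Lipschitz and non-affine in both arguments, and the same holds for $\Phi^{-1}$. For independent $U,N,N'\sim\mathcal N(0,I_2)$ and $U'=\Phi(U)$,
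\[
\bigl(U,\ \Phi(U)+N'\bigr)+(N,0)=\bigl(\Phi^{-1}(U')+N,\ U'\bigr)+(0,N').
\]
Both sides are instances of~\eqref{eq:model}--\eqref{eq:obs} with Gaussian errors, and all four edges are reversed.

\paragraph{Incompatible profiles} It is not enough that each marginal of $E$ has a finite profile. Take independent models $X,X'$ from Step 1 of the proof of Theorem~\ref{thm:equiv}, on any two DAGs. All their marginals have quadratic profiles, and either vector can serve as the error in $X+X'$.

\paragraph{Low frequencies and infinite profiles} Let $X,X'$ be any two sublinear models. Take a smooth real even cut-off $\chi$ of small support, equal to $1$ near $0$. Then $\chi\log(\varphi_X/\varphi_{X'})$ is the Fourier transform of a real Schwartz function $g$ with $\int g=0$. Let $E$ and $E'$ be compound Poisson with L\'evy densities $g^-$ and $g^+$. Near $0$,
\[
\frac{\varphi_{E'}(\xi)}{\varphi_E(\xi)}=\exp\int(e^{i\xi\cdot x}-1)g(x)\,dx=\frac{\varphi_X(\xi)}{\varphi_{X'}(\xi)}.
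\]
Thus $X+E$ and $X'+E'$ have the same finite moments of all orders, although both errors are regular. No method based on moments or cumulants can therefore replace Theorem~\ref{thm:leaf}.

Now add to both errors an independent vector whose characteristic function vanishes outside this neighbourhood of $0$, such as one with a product of Fej\'er densities. The two observed laws become equal. Hence the value $\ell=\infty$ cannot be admitted in the definition of regularity.

\section{Related work}

\paragraph{Leaf criteria} Identifiability of~\eqref{eq:model} from exact data was established by Peters et al.~\cite{peters}. The score criterion of~\cite{rolland} has since been extended to non-Gaussian noise~\cite{nogam}, hidden variables~\cite{adascore}, discrete data~\cite{vo,song} and hard selection~\cite{qiu}. In these works, the variables being ordered are themselves observed. The benchmark of Montagna et al.~\cite{violations} studies measurement error empirically.

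\paragraph{Causal discovery under measurement error} Zhang et al.~\cite{zhang} and Dai et al.~\cite{dai} treat linear models with mutually independent errors. The observation that the noise of a leaf behaves like measurement error appears in~\cite{zhang}, and it underlies~\eqref{eq:leafdecay}. Sethuraman and Fekri~\cite{reclaim} allow non-linear cyclic models, and identify Gaussian measurement noise through interventions. We know of no published result that identifies the order of~\eqref{eq:model} from one observational distribution under dependent errors of unknown law.

\paragraph{Deconvolution with unknown errors} Schennach and Hu~\cite{schennach} identify a non-linear regression with one mismeasured regressor, a known direction and independent errors. Gassiat et al.~\cite{gassiat} allow arbitrary error laws, but need two independent error blocks and a signal with tails lighter than Gaussian. H\"alv\"a et al.~\cite{halva} allow dependence within an observation. They use a signal that is dependent across observations and has no Gaussian component. Model~\eqref{eq:model} meets neither set of signal assumptions. Reading a Gaussian variance from high-frequency decay is an idea from univariate deconvolution~\cite{butucea}. Our criterion compares this decay on and near an axis.

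\paragraph{Analytic tools} The second half of the proof of Lemma~\ref{lem:gradient} is the classical fact that a surface measure is singular in its normal directions~\cite[Chapter 8]{hormander}. Step 1 of Lemma~\ref{lem:rigid} follows the sector argument behind Hardy's uncertainty principle~\cite{hardy}. The last counterexample uses the signed L\'evy measures of quasi-infinite divisibility~\cite{lindner}.

\section{Conclusion}

The leaves of a non-linear additive Gaussian noise model can be identified without exact measurements and without independence between the measurement errors. For sublinear mechanisms and regular errors, the identifiable part of the graph is exactly its ancestor relation. For errors with polynomial Fourier decay, this relation is identifiable with no growth condition.

\paragraph{Future work} Our criteria involve arbitrarily high frequencies, so estimators with guarantees will need quantitative assumptions on the errors. We also do not know whether H\"older continuity of $\ell$ can be weakened to continuity in general. The proof of Theorem~\ref{thm:leaf} shows that continuity suffices to identify the leaves when every non-leaf is undominated.

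\begin{thebibliography}{99}
\bibitem{rolland} P. Rolland, V. Cevher, M. Kleindessner, C. Russell, B. Sch\"olkopf, D. Janzing and F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. \emph{ICML}, 2022.
\bibitem{zhang} K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes and C. Glymour. Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768, 2017.
\bibitem{dai} H. Dai, P. Spirtes and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. \emph{NeurIPS}, 2022.
\bibitem{schennach} S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{JASA}, 108, 2013.
\bibitem{gassiat} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50, 2022.
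\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{lelong} P. Lelong and L. Gruman. \emph{Entire Functions of Several Complex Variables}. Springer, 1986.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{cam} P. B\"uhlmann, J. Peters and J. Ernest. CAM: causal additive models, high-dimensional order search and penalized regression. \emph{Annals of Statistics}, 42, 2014.
\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{hyvarinen} A. Hyv\"arinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks}, 12, 1999.
\bibitem{peters} J. Peters, J. M. Mooij, D. Janzing and B. Sch\"olkopf. Causal discovery with continuous additive noise models. \emph{JMLR}, 15, 2014.
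\bibitem{nogam} F. Montagna, N. Noceti, L. Rosasco, K. Zhang and F. Locatello. Causal discovery with score matching on additive models with arbitrary noise. \emph{CLeaR}, 2023.
\bibitem{adascore} F. Montagna, P. M. Faller, P. Bl\"obaum, E. Kirschbaum and F. Locatello. Score matching through the roof: linear, nonlinear, and latent variables causal discovery. \emph{CLeaR}, 2025.
\bibitem{vo} V. Vo, H. Zhao, T. Le, E. V. Bonilla and D. Phung. Ordering-based causal discovery via generalized score matching. arXiv:2601.16249, 2026.
\bibitem{song} E. Song, H. Park and G. Park. Discrete score matching enables causal discovery from count data. arXiv:2609.39326, 2026.
\bibitem{qiu} Y. Qiu, F. Montagna, S. Huang and F. Locatello. Causal discovery under hard selection bias: a new robust score-matching approach. arXiv:2610.18075, 2026.
\bibitem{violations} F. Montagna et al. Assumption violations in causal discovery and the robustness of score matching. \emph{NeurIPS}, 2023.
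\bibitem{reclaim} M. G. Sethuraman and F. Fekri. RECLAIM: cyclic causal discovery amid measurement noise. arXiv:2603.20585, 2026.
\bibitem{halva} H. H\"alv\"a, S. Le Corff, L. Leh\'ericy, J. So, Y. Zhu, \'E. Gassiat and A. Hyv\"arinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. \emph{NeurIPS}, 2021.
\bibitem{butucea} C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli}, 11, 2005.
\bibitem{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{hardy} G. H. Hardy. A theorem concerning Fourier transforms. \emph{Journal of the London Mathematical Society}, 8, 1933.
\bibitem{lindner} A. Lindner, L. Pan and K. Sato. On quasi-infinitely divisible distributions. \emph{Transactions of the AMS}, 370, 2018.
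\end{thebibliography}

\end{document}
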